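\documentclass[twoside]{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,url,hyperref,cite,algorithm,algorithmic}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\newcommand{\Guess}{\textnormal{\textsc{Guess}}}
\newcommand{\Cube}{\textnormal{\textsc{Cube}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\centerline{\bf QUANTUM GUESSWORK IN UNBOUNDED DIMENSION}

\vspace*{0.035truein}

\centerline{\bf CENTRAL SYMMETRY EXACTLY HALVES THE COMPLEXITY EXPONENT}

\vspace*{0.3truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  The guesswork of an ensemble of $N$ quantum states is the least expected number of questions ``is it state $i$?'' that identify a state drawn from it. For qubit ensembles with uniform prior, Dall'Arno, Buscemi, and Koshiba computed it by searching through $N!$ query orders. They reduced the search to $N!!$ orders under central symmetry, and to $(N-2)!!$ orders if the ensemble is also vertex transitive. We determine what these symmetries are worth to an arbitrary algorithm, for uniform ensembles of mixed states whose dimension is part of the input, and for inverse-polynomial additive error. Our main result is unconditional. In each symmetry class, computing the guesswork is polynomial-time equivalent to a gapped matrix cube problem whose cube has, within a factor of two, as many vertices as there are orders to search. Hence central symmetry exactly halves the optimal exponent of $N!$, and vertex transitivity leaves it unchanged. Under the strong exponential time hypothesis the two exponents are $1$ and $1/2$, already in dimension polynomial in $N$. Any superpolynomial deterministic saving over exhaustive search would prove that $\mathsf{NEXP}$ has no polynomial-size formulas. The lower bounds require growing dimension and do not apply to qubits.
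\end{abstract}

\section{Introduction}

A player is handed one copy of a quantum state, drawn uniformly at random from a known list of $N$ states, and has to name it. The player proposes candidates one by one and pays one unit for each proposal, up to and including the correct one. The least expected payment is the \textit{quantum guesswork}~\cite{CCWF15, HKDW22, DBK22}, a quantum version of a quantity introduced by Massey~\cite{Mas94}.

Nothing is gained by interleaving measurements and proposals~\cite{HKDW22}. It is optimal to measure once, with a measurement whose outcome is the entire order of the queries. The guesswork is therefore the value of a semidefinite program with one constraint for each of the $N!$ orders~\cite{CCWF15}.

For qubits, Dall'Arno, Buscemi, and Koshiba~\cite{DBK23} (see also Ref.~\cite{DBK22}) solved this program exactly by a search over the orders. Their main result is that symmetries shorten the search: $N!!$ orders suffice for centrally symmetric ensembles, $(N-1)!$ for vertex transitive ones, and $(N-2)!!$ if both symmetries are present. Up to polynomial factors, central symmetry thus replaces $N!$ with its square root. A later branch and bound algorithm~\cite{AND23} has the same worst-case guarantees. Special families have been solved in closed form~\cite{DBK22, Dal23}, and efficient computation for other ensembles is listed as open in Ref.~\cite{MBR24}. The evidence of hardness offered in Refs.~\cite{AND23, Dal23} is that the qubit problem is a special case of the quadratic assignment problem, which does not by itself give a lower bound. Bounds of the form $2^{\Omega(N \log N)}$ are known under the exponential time hypothesis for some other problems on permutations~\cite{LMS18, CFG17}, but they leave the constant in the exponent unspecified, so they cannot tell $N!$ from $N!!$.

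Our main result shows that, when the dimension is part of the input and the error is inverse polynomial, the four counts of Ref.~\cite{DBK23} govern the complexity of the problem itself. If $S$ is the count for a symmetry class, then computing the guesswork in that class is polynomial-time equivalent to a gapped matrix cube problem~\cite{BN02} in $\lfloor \log_2 S \rfloor$ variables. The latter problem, which also arises in the study of steering~\cite{BN22}, is the same for all four classes. Consequently, the square-root speedup can be added to any algorithm for general ensembles, and any further gain in the exponent for symmetric ensembles carries over to general ones. Under the strong exponential time hypothesis we then show that no algorithm runs in time $S^{1-\varepsilon}$, even on states of $O(\log N)$ qubits.

Our hard ensembles consist of mixed states, and some restriction on the dimension is unavoidable. For qubits, the problem of Ref.~\cite{DBK23} is to maximize a convex function over a three-dimensional projection of the permutohedron. The permutohedron has only $\binom{N}{2}$ edge directions, so the general method of Onn and Rothblum~\cite{OR04} solves that case in polynomial time.

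\section{Formalization}
\label{sect:formalization}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $I$ for the identity, and $\be_i$ for the standard basis vectors. An \textit{ensemble} is a tuple $\rho = (\rho_1, \dots, \rho_N)$ of $N \ge 4$ distinct $d \times d$ density matrices, each with probability $1/N$. Indices of states are read modulo $N$.

We encode an order of queries by the vector $c \in \mathbb{Z}^N$ with $c_i = N+1-2t$ if state $i$ is the $t$-th to be queried. The set $\cC$ of orders thus consists of the rearrangements of $(N-1, N-3, \dots, 1-N)$. One has $\cC = -\cC$, and every $c \in \cC$ satisfies
\begin{align*}
  \sum_i c_i = 0, \qquad |c| = \nu := \sqrt{N (N^2-1)/3}.
\end{align*}
A \textit{measurement} is a family $\pi = (\pi_c)_{c \in \cC}$ of positive semidefinite matrices that sum to $I$. For any tuple $A = (A_1, \dots, A_N)$ of Hermitian matrices, let
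\begin{align*}
  A(c) := \sum_i c_i A_i, \qquad \val(A) := \max_\pi \sum_{c \in \cC} \Tr \left[ \pi_c A(c) \right].
\end{align*}
The \textit{minimum guesswork} is then
\begin{align}
  \label{eq:gw}
  G_{\min}(\rho) := \min_\pi \frac1N \sum_{c, i} \frac{N+1-c_i}{2} \Tr \left[ \pi_c \rho_i \right] = \frac12 \left( N + 1 - \frac{\val(\rho)}{N} \right).
\end{align}
The function $\val$ is nonnegative (take $\pi_c = \pi_{-c} = I/2$ for one $c$) and positively homogeneous. It is unchanged if the $A_i$ are relabeled, all negated, or all shifted by the same matrix. It is additive under direct sums, since only the diagonal blocks of a measurement then matter.

We use the optimality conditions of Holevo~\cite{Hol73} and of Yuen, Kennedy, and Lax~\cite{YKL75}. If $\pi$ maximizes $\sum_c \Tr[\pi_c D_c]$ for Hermitian matrices $D_c$, then $\sum_c D_c \pi_c$ is Hermitian and dominates every $D_c$. In particular,
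\begin{align}
  \label{eq:dual}
  \val(A) = \min \left\{ \Tr Y \; \middle| \; Y \succeq A(c) \textrm{ for all } c \in \cC \right\}.
\end{align}
If the $D_c$ are real, the real part of an optimal measurement is again an optimal measurement.

An ensemble is \textit{centrally symmetric} if $N$ is even and its states can be labeled so that $\rho_i + \rho_{i+N/2} = 2I/d$ for all $i$ (compare Ref.~\cite{AND23}). Such a labeling is found by comparing matrices, and we always adopt it. An ensemble is \textit{vertex transitive} if for all $i, j$ some unitary conjugation permutes the states and maps $\rho_i$ to $\rho_j$. We consider four \textit{classes}: all ensembles, the centrally symmetric ones, the vertex transitive ones, and those with both symmetries. Their counts are, respectively,
\begin{align*}
  S(N) := N!, \quad N!!, \quad (N-1)!, \quad (N-2)!!.
\end{align*}

For a fixed class, the problem $\Guess(N)$ is as follows. The input is an ensemble of $N$ states in that class, of any dimension, whose entries have rational real and imaginary parts written in binary, together with a positive integer $1/\delta$ written in unary. The output is a number within $\delta$ of $G_{\min}(\rho)$.

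We call a family of real symmetric matrices \textit{safe} if every member is $\succeq I$, and \textit{unsafe} if some member is not positive definite. The input of the gapped matrix cube problem $\Cube(n)$ consists of symmetric matrices $C_0, \dots, C_n$ of any common size, with integer entries written in unary. The task is to decide whether the family
\begin{align*}
  C[x] := C_0 + \sum_{j} x_j C_j, \qquad x \in \{0,1\}^n,
\end{align*}
is safe or unsafe. If it is neither, both answers are allowed. For both problems, $L$ denotes the length of the input. In particular, $d \le L$ and $1/\delta \le L$.

\section{Main result}
\label{sect:main}

Our main result identifies the two problems, with no loss in the size of the search space.

\begin{thm}[Equivalence]
  \label{thm:main}
  Fix any of the four classes and let $n := \lfloor \log_2 S(N) \rfloor$. Each of the problems $\Guess(N)$ and $\Cube(n)$ can be solved by a deterministic algorithm that runs in time polynomial in $L$ and $N$ and calls an oracle for the other.
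\end{thm}

In the rest of the paper, $\cX$ denotes the set
\begin{align*}
  \cT := \left\{ c \in \cC \; \middle| \; c_{i+N/2} = -c_i \textrm{ for all } i \right\}
\end{align*}
for the two classes with central symmetry, and $\cX := \cC$ for the other two. Choosing the signs and the absolute values of $c_1, \dots, c_{N/2}$ shows that $|\cT| = N!!$. We also set
\begin{align*}
  \cX_1 := \left\{ c \in \cX \; \middle| \; c_1 = N-1 \right\}, \quad n_- := \lfloor \log_2 |\cX_1| \rfloor, \quad n_+ := \lceil \log_2 |\cX| \rceil.
\end{align*}
Since $|\cX_1| = |\cX|/N$, and $S(N)$ is either $|\cX|$ or $|\cX_1|$, one has
\begin{align}
  \label{eq:n}
  n_- \le n \le n_+ \le n_- + \log_2 N + 2.
\end{align}

We first note that the rearrangement argument of Refs.~\cite{DBK22, DBK23} works in every dimension.

\begin{lmm}[Central symmetry]
  \label{lmm:central}
  Suppose that $A_i + A_{i+N/2}$ does not depend on $i$. For any Hermitian $Y$, the maximum of $\lambda_{\max}(A(c) - Y)$ over $c \in \cC$ is attained in $\cT$.
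\end{lmm}

\begin{proof}
  After a common shift, $A_{i+N/2} = -A_i$. Fix a unit vector $\psi$ and let $a_i := \psi^\dagger A_i \psi$. The sum $\sum_i c_i a_i$ is maximal whenever $c$ and $a$ are similarly ordered. From each pair $\{i, i+N/2\}$ select one index with $a_i \ge 0$. Assign the values $N-1, N-3, \dots, 1$ to the selected indices in nonincreasing order of $a_i$, and the opposite values to their partners. The resulting $c$ is in $\cT$ and is ordered like $a$. Maximizing over $\psi$ proves the statement.
\end{proof}

We translate between orders and bit strings with branching programs. A \textit{branching program} on inputs $z \in \mathcal{A}^k$, for a finite alphabet $\mathcal{A}$, is an acyclic directed multigraph with a distinguished start node, which is not a sink. Every sink carries an integer. Every other node carries an index $i$ and has one outgoing edge for each $a \in \mathcal{A}$; we say that this edge \textit{tests} $z_i = a$. An edge is \textit{open} for $z$ if its test holds, and \textit{closed} otherwise. The open edges lead from the start node along a unique path to a sink, whose integer is the output.

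\begin{lmm}[Coding]
  \label{lmm:coding}
  In time polynomial in $N$ one can construct branching programs for the coordinates of two surjective maps
  \begin{align*}
    \varphi_+ : \{0,1\}^{n_+} \to \cX, \qquad \varphi_- : \cX_1 \to \{0,1\}^{n_-},
  \end{align*}
  over the alphabets $\{0,1\}$ and $\{N-1, N-3, \dots, 1-N\}$, respectively. All sinks carry integers of absolute value at most $N$.
\end{lmm}

\begin{proof}
  For a permutation $r$ of $\{1, \dots, m\}$, let $\ell_i$ be the number of $j < i$ with $r(j) < r(i)$. The usual factorial code $r \mapsto \sum_i \ell_i \, (i-1)!$ is a bijection onto $\{0, \dots, m!-1\}$. Each $\ell_i$ is computed from $r$ with counters. Conversely, $r(i)-1$ is the final value of a counter $t$ that starts at $\ell_i$ and, for $j = i+1, \dots, m$, is incremented whenever $\ell_j \le t$. Passing between the digits $\ell_i$ and the binary expansion of the code requires only iterated sums, iterated products, and divisions of integers, all of which are computable in logarithmic space~\cite{CDL01, HAB02}. Since logarithmic space is closed under composition, the code and its inverse are computable in space $O(\log m)$.

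  An element of $\cX$ or $\cX_1$ is a permutation of $N$ or $N-1$ objects if $\cX = \cC$. If $\cX = \cT$, it is a permutation of $N/2$ or $N/2-1$ objects together with as many signs, which we append to the code as its lowest bits. Each of these sets is thus numbered consecutively from zero. Let $\varphi_+(x)$ be the element of $\cX$ numbered $x$, or the element numbered zero if $x \ge |\cX|$. Let $\varphi_-(c)$ consist of the $n_-$ lowest bits of the number of $c$ in $\cX_1$. Both maps are surjective. Each of their coordinates is computed by a machine with space $O(\log N)$ and a polynomial clock, and the graph of its time-stamped configurations is the required program.
\end{proof}

The next lemma substitutes the outputs of branching programs into an affine family of matrices. It represents a computation by a flow, an idea familiar from span programs for connectivity~\cite{KW93, BR12}. We say that a vector $w$ of real edge weights \textit{fits} an input $z$ if $w_e = 0$ for all open edges and $w_e \ge 1$ for all closed edges.

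\begin{lmm}[Substitution]
  \label{lmm:substitution}
  Let branching programs for the coordinates of $\varphi = (\varphi_1, \dots, \varphi_m)$ and symmetric integer matrices $C_0, \dots, C_m$ be given, with all numbers in unary. In polynomial time one can construct a symmetric matrix $Q[w]$, affine in $w$ with integer coefficients in unary, such that $Q[w] \succeq Q[0]$ for nonnegative $w$ and, whenever $w$ fits $z$,
  \begin{enumerate}
  \item if $C[\varphi(z)]$ is not positive definite, neither is $Q[w]$;
  \item if $C[\varphi(z)] \succeq I$, then $Q[w] \succeq I$.
  \end{enumerate}
\end{lmm}

\begin{proof}
  Let $p$ be the size of the $C_j$, and let $s$ be the number of edges in the disjoint union of the programs. Introduce a variable $f \in \mathbb{R}^p$, and a variable $g_e \in \mathbb{R}^p$ for each edge $e$. For every node $v$ that is not a sink, define the defect
  \begin{align*}
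    b_v := \sum_{e \textrm{ leaves } v} g_e - \sum_{e \textrm{ enters } v} g_e - \begin{cases} f & \textrm{if $v$ is a start node},\\ 0 & \textrm{otherwise}. \end{cases}
  \end{align*}
  Let $E_j$ be the set of edges that enter a sink of the $j$-th program, and let $o_e$ be the integer at the sink entered by $e$. Consider the quadratic forms
  \begin{align*}
    F := f^T C_0 f + \sum_{j=1}^m \sum_{e \in E_j} o_e f^T C_j g_e, \qquad P := \sum_v |b_v|^2 + \sum_e w_e |g_e|^2.
  \end{align*}
  Choose a polynomially bounded integer $M \ge \sum_j \sum_{e \in E_j} |o_e| \, \|C_j\|$, and let $Q[w]$ be the symmetric matrix of the form
  \begin{align*}
    6s \left( F + s^2 (M^2+1) P \right).
  \end{align*}
  Its coefficients are integers because $6s$ is even, and it is nondecreasing in each $w_e$.

  Let $w$ fit $z$. Define $g^f$ by $g^f_e := f$ on the $m$ computation paths of $z$ and $g^f_e := 0$ elsewhere. At $g = g^f$ one has $P = 0$ and $F = f^T C[\varphi(z)] f$, which proves the first claim.

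  For the second claim, write an arbitrary $g$ as $g^f + h$. Then $h_e = g_e$ on closed edges, and $b_v$ is the net outflow of $h$ at $v$. Let $e$ be the open edge leaving a node $v$, and let $U$ be the set of nodes from which $v$ is reachable along open edges, including $v$ itself. No open edge enters $U$ from outside. Every node of $U$ has exactly one open outgoing edge and the graph is acyclic, so $e$ is the only open edge that leaves $U$. Summing the defects over $U$ therefore expresses $h_e$ as a signed sum of at most $s$ defects and at most $s$ variables $g_{e'}$ on closed edges, each occurring once. By the Cauchy--Schwarz inequality, $|h_e|^2 \le 2sP$. The same bound is immediate for closed edges, so $|h|^2 \le 2s^2 P$.

  If $C[\varphi(z)] \succeq I$, it follows that
  \begin{align*}
    F + s^2 (M^2+1) P \ge |f|^2 - M |f| |h| + \frac{M^2+1}{2} |h|^2 \ge \frac{|f|^2 + |h|^2}{2}.
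  \end{align*}
  Finally, $|g|^2 \le 2s|f|^2 + 2|h|^2$ gives $|f|^2 + |g|^2 \le 3s (|f|^2 + |h|^2)$. Hence $Q[w] \succeq I$.
\end{proof}

For a binary input $x$, a fitting vector that is affine in $x$ is given by
\begin{align}
  \label{eq:binary}
  w_e(x) := \begin{cases} x_i & \textrm{if $e$ tests } x_i = 0,\\ 1 - x_i & \textrm{if $e$ tests } x_i = 1. \end{cases}
\end{align}
When the input is an order we use quadratic weights instead. The guesswork, however, involves only linear functions of $c$. We return to degree one by using the fact that all orders lie on a sphere.

\begin{lmm}[Linearization]
  \label{lmm:linear}
  From $N$ and an instance of $\Cube(n_-)$ one can construct in polynomial time rational symmetric matrices $H_1, \dots, H_N$ with $\|H_i\| \le 2$, and a positive integer $1/\gamma$ in unary, such that the matrices
  \begin{align*}
    B_c := I - H(c)/\nu, \qquad c \in \cC,
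  \end{align*}
  satisfy $\|B_c\| \le 3$ and have the following properties. If the instance is safe, then $B_c \succeq \gamma I$ for all $c \in \cC$. If it is unsafe, then some $B_c$ is not positive definite. Moreover, $H_{i+N/2} = -H_i$ if $\cX = \cT$.
\end{lmm}

\begin{proof}
  Apply Lemma~\ref{lmm:substitution} to the instance and to $\varphi_-$. For an edge $e$ that tests $z_i = a$, set
  \begin{align*}
    w_e(c) := \left( (N-1) c_i - a c_1 \right)^2.
  \end{align*}
  Choose a polynomially bounded integer $\beta \ge \|Q[0]\| + 1$, and define
  \begin{align*}
    Q_c := Q[w(c)] + \beta \left( (N-1)^2 - c_1^2 \right) I.
  \end{align*}
  If $c \in \cX_1$, then $w(c)$ fits $c$ and $Q_c = Q[w(c)]$. If $c \in \cX$ has $c_1 = 1-N$, then $-c \in \cX_1$ and $Q_c = Q_{-c}$. For every other $c \in \cX$ one has $Q_c \succeq Q[0] + \beta I \succeq I$. Since $\varphi_-$ is surjective, the family $(Q_c)_{c \in \cX}$ is safe if the instance is safe, and unsafe if the instance is unsafe.

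  The polynomial $Q_c$ has no linear term. Write $Q_c = Q^{0} + \sum_{i,j} c_i c_j Q^{ij}$ with symmetric matrices $Q^0$ and $Q^{ij} = Q^{ji}$, and let
  \begin{align*}
    \Omega := I \otimes Q^{0} + \nu^2 \sum_{i,j} \be_i \be_j^T \otimes Q^{ij}.
  \end{align*}
  For $c \in \cC$ and $y := c \otimes f$ one has $|y|^2 = \nu^2 |f|^2$ and $y^T \Omega y = \nu^2 f^T Q_c f$. Choose a polynomially bounded positive integer $W \ge \|\Omega\|$, and set $K := I - \Omega/W^2$ and $\gamma := 1/(2W^2)$. Then $\|K\| \le 2$ and
  \begin{align*}
    |Ky|^2 = |y|^2 - \frac{2}{W^2} \, y^T \Omega y + \frac{1}{W^4} |\Omega y|^2.
  \end{align*}
  If $Q_c \succeq I$, the right-hand side is at most $(1 - W^{-2}) |y|^2$, so $|Ky| \le (1-\gamma) \nu |f|$ for all $f$. If $Q_c$ is not positive definite, then $|Ky| \ge \nu |f|$ for some $f \ne 0$.

  Let $K_i$ be the matrix of the map $f \mapsto K(\be_i \otimes f)$, and let
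  \begin{align*}
    H_i := \begin{pmatrix} 0 & K_i^T\\ K_i & 0 \end{pmatrix}.
  \end{align*}
  Then $\|H_i\| \le 2$ and
  \begin{align*}
    \lambda_{\max}(H(c)) = \|H(c)\| = \max_{|f| = 1} |K (c \otimes f)| \le 2\nu.
  \end{align*}
  This proves the claims about $B_c$ with $c$ ranging over $\cX$. If $\cX = \cT$, replace each $H_i$ with $(H_i - H_{i+N/2})/2$. This does not change $H(c)$ for $c \in \cT$. Lemma~\ref{lmm:central} with $Y = 0$, together with $H(-c) = -H(c)$, extends the bounds from $\cT$ to $\cC$.
\end{proof}

Next we turn tuples of matrices into symmetric ensembles without adding any state.

\begin{lmm}[Symmetrization]
  \label{lmm:symmetrization}
  From rational symmetric $q \times q$ matrices $A_1, \dots, A_N$ with $\|A_i\| \le 1$ one can construct in polynomial time a vertex transitive ensemble $\rho$ of $N$ states in dimension $d = 2N(q+1)$ such that
  \begin{align*}
    \val(A) = N (q+1) \left( N + 1 - 2 G_{\min}(\rho) \right) - \nu^2/N.
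  \end{align*}
  If $A_{i+N/2} = -A_i$ for all $i$, the ensemble is also centrally symmetric.
\end{lmm}

\begin{proof}
  Fix $c^* \in \cC$, with $c^* \in \cT$ if $N$ is even, and append a $1 \times 1$ block by setting $A'_i := A_i \oplus (c^*_i/N)$. The maximum of $c \cdot c^*$ over $\cC$ is $\nu^2$, so $\val(A') = \val(A) + \nu^2/N$. Define
  \begin{align*}
    \rho_i := \frac1d \left( I + \bigoplus_{k=1}^N \left( A'_{i+k} \oplus (-A'_{i+k}) \right) \right).
  \end{align*}
  These are density matrices, and they are distinct because the $c^*_i$ are. A cyclic shift of the blocks maps every $\rho_i$ to $\rho_{i+1}$. If $A_{i+N/2} = -A_i$, then $\rho_i + \rho_{i+N/2} = 2I/d$. The properties of $\val$ give $\val(\rho) = (2N/d) \val(A')$, and the formula follows from Eq.~\eqref{eq:gw}.
\end{proof}

It remains to pass between the guesswork, which is an optimum over whole measurements, and the extreme eigenvalue of a single matrix. We defer this to Section~\ref{sect:descent}. There, Lemma~\ref{lmm:down} distinguishes the two cases of Lemma~\ref{lmm:linear} with an oracle for $\Guess(N)$, and Lemma~\ref{lmm:up} solves $\Guess(N)$ with an oracle for $\Cube(n_+)$.

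\begin{proof}[Proof of Theorem~\ref{thm:main}]
  An instance of $\Cube(m+j)$ is solved by $2^j$ calls to $\Cube(m)$: fix $j$ variables in all possible ways, and answer ``unsafe'' if some call does. By Eq.~\eqref{eq:n}, at most $4N$ calls reduce $\Cube(n_+)$ to $\Cube(n)$, or $\Cube(n)$ to $\Cube(n_-)$. Lemma~\ref{lmm:up} reduces $\Guess(N)$ to $\Cube(n_+)$. Lemmas~\ref{lmm:linear} and~\ref{lmm:down} reduce $\Cube(n_-)$ to $\Guess(N)$.
\end{proof}

We can now compare the classes. Let $\alpha$ be the infimum of the numbers $a \ge 0$ for which some algorithm solves $\Cube(n)$, for all $n$, in time $2^{an} L^{O(1)}$. The \textit{optimal exponent} of a class is the infimum of the numbers $a \ge 0$ for which some algorithm solves $\Guess(N)$, for all $N$, in time $(N!)^a L^{O(1)}$.

\begin{cor}[Exponents]
  \label{cor:exponent}
  In each class, $\Guess(N)$ is solvable in time $S(N) L^{O(1)}$. The optimal exponent is $\alpha$ for the two classes without central symmetry and $\alpha/2$ for the two classes with it. This holds for deterministic algorithms, and also for bounded-error randomized or quantum algorithms if $\alpha$ is defined in the same model.
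\end{cor}

\begin{proof}
  By Theorem~\ref{thm:main}, time $2^{an} L^{O(1)}$ for $\Cube$ yields time $S(N)^a L^{O(1)}$ for $\Guess$. Testing every vertex of the cube achieves $a = 1$. Conversely, given $n$, take the least admissible $N$ with $S(N) \ge 2^n$. Then
  \begin{align}
    \label{eq:padding}
    S(N) = O(N 2^n), \qquad \sqrt{n} \le N = O(n).
  \end{align}
  After padding the instance with zero matrices, Theorem~\ref{thm:main} turns time $S(N)^a L^{O(1)}$ for $\Guess$ into time $2^{an} L^{O(1)}$ for $\Cube$. For even $N$ one has $N! \le (N!!)^2 \le N \cdot N!$. Up to polynomial factors, $S(N)$ is therefore $\sqrt{N!}$ with central symmetry and $N!$ without it. For bounded-error algorithms, repeat each oracle call and take the majority or the median.
\end{proof}

Table~\ref{tab:complexity} collects these results and the conditional bounds of the next section.

\begin{table}[h!]
  \begin{center}
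    \caption{Complexity of $\Guess(N)$, with the dimension part of the input and inverse-polynomial error. The exponents refer to powers of $N!$. Only the last column depends on a hypothesis.}
    \label{tab:complexity}
    \begin{tabular}{|l|c|c|c|}
      \hline
      Symmetries & $S(N)$ & Optimal exponent & Under SETH\\
      \hline
      None & $N!$ & $\alpha$ & $1$\\
      Central & $N!!$ & $\alpha/2$ & $1/2$\\
      Vertex transitive & $(N-1)!$ & $\alpha$ & $1$\\
      Both & $(N-2)!!$ & $\alpha/2$ & $1/2$\\
      \hline
    \end{tabular}
  \end{center}
\end{table}

\section{Explicit lower bounds}
\label{sect:bounds}

We now apply Theorem~\ref{thm:main} to instances that come from Boolean formulas over AND, OR, and NOT.

\begin{lmm}[Satisfiability]
  \label{lmm:sat}
  In each class, the satisfiability of a formula in $n$ variables can be decided in deterministic polynomial time with an oracle for $\Guess(N)$, where $N$ satisfies Eq.~\eqref{eq:padding}.
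\end{lmm}

\begin{proof}
  Evaluating the formula from left to right gives a branching program for its truth value $\varphi(x) \in \{0,1\}$, with one node for each literal and two sinks. Apply Lemma~\ref{lmm:substitution} to the $1 \times 1$ family $C[y] := 1 - y$, with the weights of Eq.~\eqref{eq:binary}. The resulting instance $Q[w(x)]$ of $\Cube(n)$ is unsafe if the formula is satisfiable and safe otherwise. Pad it as in the proof of Corollary~\ref{cor:exponent} and apply Theorem~\ref{thm:main}.
\end{proof}

First, we consider savings in the exponent. The strong exponential time hypothesis (SETH)~\cite{IP01} states that for every $\varepsilon > 0$ there is a $k$ such that $k$-SAT in $n$ variables has no deterministic algorithm with running time $O(2^{(1-\varepsilon) n})$.

\begin{thm}
  \label{thm:seth}
  There is an absolute constant $\kappa$ with the following property. If SETH holds, then in none of the four classes, and for no $\varepsilon > 0$, can a deterministic algorithm solve the instances of $\Guess(N)$ of length $L \le N^\kappa$ in time $O(S(N)^{1-\varepsilon})$. In particular, SETH implies $\alpha = 1$ for deterministic algorithms.
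\end{thm}

\begin{proof}
  Suppose that such an algorithm exists for some $\varepsilon \in (0,1)$, and fix $k$. The sparsification lemma~\cite{IPZ01} rewrites a $k$-CNF formula in $n$ variables, in time $2^{\varepsilon n/2} n^{O(1)}$, as a disjunction of at most $2^{\varepsilon n/2}$ $k$-CNF formulas in the same variables, each with $O_{k,\varepsilon}(n)$ clauses. For large $n$, each of these has at most $n^2 \le N^4$ literals. The calls made by Lemma~\ref{lmm:sat} then have length at most $N^\kappa$, with $\kappa$ independent of $k$ and $\varepsilon$. By Eq.~\eqref{eq:padding}, the total time is $2^{(1-\varepsilon/2) n} n^{O(1)}$. Since $k$ is arbitrary, this contradicts SETH. Finally, if $\alpha < 1$, then Theorem~\ref{thm:main} provides an algorithm of the excluded kind.
\end{proof}

Second, we consider much smaller savings. These are within reach because the reduction loses only polynomial factors.

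\begin{thm}
  \label{thm:circuits}
  If, in any one of the four classes, a deterministic algorithm solves $\Guess(N)$ in time $L^{O(1)} S(N) / N^{\omega(1)}$, then some language in $\mathsf{NEXP}$ has no polynomial-size formulas.
\end{thm}

\begin{proof}
  By Lemma~\ref{lmm:sat} and Eq.~\eqref{eq:padding}, for every constant $a$ the satisfiability of formulas with $n$ variables and size $n^a$ is decidable deterministically in time $2^n / n^{\omega(1)}$. Williams proved that this implies that $\mathsf{NEXP}$ is not contained in nonuniform $\mathsf{NC}^1$, the class of languages with polynomial-size formulas (Theorem~1.3 of Ref.~\cite{Wil14}, applied to that class).
\end{proof}

\section{Two descent algorithms}
\label{sect:descent}

This section supplies the two oracle algorithms used in the proof of Theorem~\ref{thm:main}. They follow the general principle that optimization over a convex set and membership in it reduce to each other~\cite{GLS88}. We give direct arguments because we need deterministic reductions whose oracle is accurate only to an inverse polynomial.

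We begin with the problem of finding one bad direction of one matrix $B_c$. Such a direction need not be visible in the single number $\val(H)$. We therefore conjugate all the matrices by a common matrix $R$ of determinant one and minimize over $R$, in the spirit of operator scaling~\cite{Gur04}. Let $q \ge 2$ be the size of the matrices $H_i$ of Lemma~\ref{lmm:linear}. For an invertible rational $q \times q$ matrix $R$, define
\begin{align*}
  u(R) := \min_\pi \sum_{c \in \cC} \Tr \left[ \pi_c R^T B_c R \right].
\end{align*}
With $A_i := R^T H_i R / (2 \|R\|_F^2)$, one has $\|A_i\| \le 1$ and
\begin{align}
  \label{eq:u}
  u(R) = \left( 1 - \frac{2 \val(A)}{\nu} \right) \|R\|_F^2 \le \|R\|_F^2.
\end{align}
Set
\begin{align*}
  \theta := \frac{\gamma}{4q^2}, \qquad \zeta := \frac{\theta}{12}, \qquad \eta := \frac{\theta^2}{96}, \qquad T := \frac{96}{\theta^2 \gamma}.
\end{align*}
The ensemble that Lemma~\ref{lmm:symmetrization} associates with $A$ is vertex transitive, and it is centrally symmetric if $\cX = \cT$. It thus belongs to the class under consideration. One call to $\Guess(N)$ with $\delta = \eta / (8N(q+1))$ gives $\val(A)$ within $\eta/4$. Together with a rational approximation of $1/\nu$, this yields an estimate $\tilde{u}(R)$ with
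\begin{align}
  \label{eq:estimate}
  \left| \tilde{u}(R) - u(R) \right| \le \eta \|R\|_F^2.
\end{align}
The possible directions of a step are
\begin{align*}
  \cN := \left\{ \pm \be_k \be_l^T, \; \pm (\be_k + \be_l)(\be_k - \be_l)^T \; \middle| \; k \ne l \right\}.
\end{align*}
Every $X \in \cN$ has $\|X\| \le 2$ and $X^2 = 0$, so that $\det(I + \zeta X) = 1$. Greedy descent along these directions gives Algorithm~\ref{algo:down}.

\begin{algorithm}[h!]
  \caption{Matrix cube from guesswork}
  \label{algo:down}
  \begin{algorithmic}
    \REQUIRE matrices $H_i$ and gap $\gamma$ produced by Lemma~\ref{lmm:linear}
    \ENSURE a correct answer to the original instance
    \STATE $R \gets I$
    \FOR {$t = 0, \dots, T$}
    \IF {$\tilde{u}(R) < \gamma \|R\|_F^2 / 2$}
    \RETURN ``unsafe''
    \ENDIF
    \STATE $X \gets$ an element of $\cN$ that minimizes $\tilde{u}(R(I + \zeta X))$
    \STATE $R \gets R (I + \zeta X)$
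    \ENDFOR
    \RETURN ``safe''
  \end{algorithmic}
\end{algorithm}

\begin{lmm}
  \label{lmm:down}
  With an oracle for $\Guess(N)$, Algorithm~\ref{algo:down} runs in polynomial time and is correct on safe and on unsafe instances.
\end{lmm}

\begin{proof}
  There are polynomially many steps. Each multiplies $R$ by a matrix of norm at most $2$ whose entries are integer multiples of $\zeta$, where $1/\zeta$ is a polynomially bounded integer. Hence all bit lengths remain polynomial.

  For a safe instance, $u(R) \ge \gamma \|R\|_F^2$ for every $R$. Since $\eta \le \gamma/4$, the algorithm returns ``safe''.

  Let the instance be unsafe, and suppose that the algorithm returns ``safe''. By Eq.~\eqref{eq:estimate}, each tested matrix $R = R_0, \dots, R_T$ satisfies
  \begin{align}
    \label{eq:large}
    u(R) \ge \gamma \|R\|_F^2 / 4.
  \end{align}
  Fix one of them. Let $D_c := R^T B_c R$, let $\pi$ be a real measurement that attains $u(R)$, and let $Z := \sum_c D_c \pi_c$. The optimality conditions, applied to the matrices $-D_c$, show that $Z$ is symmetric and that $Z \preceq D_c$ for all $c$. Some $D_c$ is not positive definite, so $\lambda_{\min}(Z) \le 0$, whereas $\Tr Z = u(R)$.

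  Let $\xi := \max_{X \in \cN} \Tr[XZ]$. The off-diagonal entries of $Z$, and the differences of its diagonal entries, are at most $\xi$ in absolute value. Each diagonal entry is thus at least $u(R)/q - \xi$, and Gershgorin's theorem gives
  \begin{align*}
    0 \ge \lambda_{\min}(Z) \ge u(R)/q - q \xi.
  \end{align*}
  By Eq.~\eqref{eq:large} and $\cN = -\cN$, some $X \in \cN$ has $\Tr[XZ] \le -\theta \|R\|_F^2$. Using the same measurement $\pi$ for $R(I + \zeta X)$, and the bound $\|B_c\| \le 3$, we obtain
  \begin{align*}
    u(R(I + \zeta X)) & \le u(R) + 2 \zeta \Tr[XZ] + 3 \zeta^2 \|RX\|_F^2\\
    & \le u(R) - \left( 2 \zeta \theta - 12 \zeta^2 \right) \|R\|_F^2 = u(R) - \frac{\theta^2}{12} \|R\|_F^2.
  \end{align*}
  Every candidate matrix has squared Frobenius norm at most $2 \|R\|_F^2$. By Eq.~\eqref{eq:estimate}, the candidate chosen by the algorithm is worse than the best one by at most $4 \eta \|R\|_F^2 = \theta^2 \|R\|_F^2 / 24$. Together with Eq.~\eqref{eq:u}, this gives
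  \begin{align*}
    u(R_{t+1}) \le \left( 1 - \theta^2/24 \right) u(R_t).
  \end{align*}
  Since $u(R_0) \le q$ and $(1-x)^T < 1/(xT)$ for $0 < x < 1$, it follows that $u(R_T) < \gamma q/4$. But $\det R_T = 1$, so $\|R_T\|_F^2 \ge q$ by the inequality of arithmetic and geometric means. This contradicts Eq.~\eqref{eq:large}.
\end{proof}

We turn to the opposite reduction. For an ensemble $\rho$ in the class and a Hermitian matrix $Y$, let
\begin{align*}
  \mu(Y) := \max_{c \in \cC} \lambda_{\max} \left( \rho(c) - Y \right).
\end{align*}
Denote with $\operatorname{best}(Y)$ any pair of an order $c \in \cC$ and a density matrix $\tau$ such that
\begin{align}
  \label{eq:best}
  \Tr \left[ \tau \left( \rho(c) - Y \right) \right] \ge \mu(Y) - \delta/d.
\end{align}
The standard subgradient method~\cite{Nes04}, applied to $\Tr Y + d \, \mu(Y)$, gives Algorithm~\ref{algo:up}.

\begin{algorithm}[h!]
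  \caption{Guesswork from matrix cube}
  \label{algo:up}
  \begin{algorithmic}
    \REQUIRE ensemble $\rho$ of $N$ states in dimension $d$, accuracy $\delta$
    \ENSURE $|V - \val(\rho)| \le \delta$
    \STATE $Y \gets 0$, \; $V \gets +\infty$
    \FOR {$t = 1, \dots, N^4 d^2/\delta^2$}
    \STATE $(c, \tau) \gets \operatorname{best}(Y)$
    \STATE $V \gets \min \left( V, \; \Tr Y + d \Tr[\tau (\rho(c) - Y)] \right)$
    \STATE $Y \gets Y - (\delta/d^2) (I - d \tau)$
    \ENDFOR
    \RETURN $(N + 1 - V/N)/2$
  \end{algorithmic}
\end{algorithm}

\begin{lmm}
  \label{lmm:up}
  With an oracle for $\Cube(n_+)$, Algorithm~\ref{algo:up} can be implemented in polynomial time, and it solves $\Guess(N)$.
\end{lmm}

\begin{proof}
  We first implement $\operatorname{best}(Y)$. Since $\|I - d\tau\|_F \le d$, all iterates $Y$ have polynomially bounded norm. For $x \in \{0,1\}^{n_+}$, let $\mu_x := \lambda_{\max}(\rho(\varphi_+(x)) - Y)$. By Lemmas~\ref{lmm:central} and~\ref{lmm:coding}, $\mu(Y) = \max_x \mu_x$.

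  Set $\varepsilon := \delta/(8 d n_+)$ and $k := dN^2/\varepsilon$, and let $\lambda$ be a threshold. Represent $k(\lambda I + Y)$ and $-k\rho_1, \dots, -k\rho_N$ as real symmetric $2d \times 2d$ matrices in the usual way, which preserves eigenvalues. Round their entries symmetrically to the nearest integers to obtain $C_0, C_1, \dots, C_N$. Each matrix changes by at most $d$ in norm, so
  \begin{align*}
    \left| \lambda_{\min} \left( C[\varphi_+(x)] \right) - k (\lambda - \mu_x) \right| \le d \left( 1 + N^2/2 \right) \le dN^2 - 1.
  \end{align*}
  Thus $C[\varphi_+(x)] \succeq I$ if $\lambda \ge \mu_x + \varepsilon$, and $C[\varphi_+(x)]$ is not positive definite if $\lambda \le \mu_x - \varepsilon$. By Lemma~\ref{lmm:substitution} and Eq.~\eqref{eq:binary}, the same holds for a matrix $Q[w(x)]$ that is affine in $x$.

  Fix any prefix of $x$, and let $\bar\mu$ be the maximum of $\mu_x$ over its completions. Substituting the prefix into $Q[w(x)]$ and padding with zero matrices gives an instance of $\Cube(n_+)$. It is safe if $\lambda \ge \bar\mu + \varepsilon$ and unsafe if $\lambda \le \bar\mu - \varepsilon$. Since $|\bar\mu| \le N^2 + \|Y\|$, we can scan polynomially many multiples of $\varepsilon$ in increasing order, and the first one answered ``safe'' is within $2\varepsilon$ of $\bar\mu$. Now choose the bits of $x$ one at a time, always keeping the prefix with the larger estimate. Each choice loses at most $4\varepsilon$, so the final $x$ has $\mu_x \ge \mu(Y) - \delta/(2d)$. Take $c := \varphi_+(x)$, compute an approximate top eigenvector of $\rho(c) - Y$, round it to inverse-polynomial precision, and let $\tau$ be the projector onto it. This achieves Eq.~\eqref{eq:best}, with the bit length of $\tau$ bounded by a polynomial that does not depend on the iteration. The iterates therefore have polynomial bit length as well.

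  We now prove correctness. Let $Y_t$ be the iterate at the start of step $t$, let $(c_t, \tau_t)$ be the pair found, and let $V_t$ be the number compared with $V$. The matrix $Y_t + \mu(Y_t) I$ is feasible in Eq.~\eqref{eq:dual}, so Eq.~\eqref{eq:best} gives $V_t \ge \val(\rho) - \delta$.

  Let $Y_*$ attain the minimum in Eq.~\eqref{eq:dual}. From $Y_* \succeq \pm \rho(c)$ we get $Y_* \succeq 0$, and hence $\|Y_*\|_F \le \val(\rho) \le N^2$. From $Y_* \succeq \rho(c_t)$ we get
  \begin{align*}
    V_t - \val(\rho) \le \Tr \left[ (I - d\tau_t)(Y_t - Y_*) \right].
  \end{align*}
  Therefore
  \begin{align*}
    \|Y_{t+1} - Y_*\|_F^2 \le \|Y_t - Y_*\|_F^2 - \frac{2\delta}{d^2} \left( V_t - \val(\rho) \right) + \frac{\delta^2}{d^2}.
  \end{align*}
  Summing over the $N^4 d^2/\delta^2$ steps gives $\min_t V_t \le \val(\rho) + \delta$. The statement follows from Eq.~\eqref{eq:gw}.
\end{proof}

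\section{Conclusion}
\label{sect:conclusion}

For uniform ensembles of unbounded dimension and inverse-polynomial error, we proved that the guesswork in each symmetry class of Ref.~\cite{DBK23} is equivalent to a gapped matrix cube problem with a search space of the same size. Central symmetry therefore halves the optimal exponent, and vertex transitivity does not affect it. Under SETH, the counts $N!$, $N!!$, $(N-1)!$, and $(N-2)!!$ all have the optimal exponent. Our reductions are adaptive and use mixed states of dimension larger than $N$. They leave open whether the same lower bounds hold for pure states, which span at most $N$ dimensions.

\end{document}
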